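# Primal-Dual Bilevel Optimization Converges on Nonconvex Problems When the Tolerance Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel problems with multiple inner minima are often solved by requiring the inner objective to lie within a tolerance $\delta$ of its minimum. The primal-dual bilevel optimizer (PDBO) of Sow, Ji, Guan and Liang runs gradient descent-ascent on the ordinary Lagrangian of this relaxation. Its known guarantee needs a strongly convex objective and a convex constraint. We ask whether a small tolerance can replace these two conditions, and show that it can. For semialgebraic or analytic data and all small $\delta$, PDBO with constant stepsizes converges from every initialization to a KKT point of the nonconvex relaxation. The condition we need is that the unrelaxed problem has *no* KKT point, so the degeneracy usually regarded as an obstacle is what stabilizes the method. Under the same condition, the relaxation has no duality gap, either globally or locally. The analysis rests on a two-point inequality for the Lagrangian at large multipliers. Examples show that convergence can fail if the unrelaxed problem has a KKT point, if $\delta$ is not small, or if the data are merely $C^\infty$.

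## 1 Introduction

Hyperparameter optimization and meta-learning lead to problems of the form

$$\min_{x\in\mathcal X,\;y\in\mathcal S_x} f(x,y),\qquad \mathcal S_x=\arg\min_{y\in\mathcal Y} g(x,y). \tag{1}$$

When $g$ is only convex in $y$, the set $\mathcal S_x$ can have many elements, and implicit differentiation is unavailable. Sow et al. [1] replace the condition $y\in\mathcal S_x$ by one smooth inequality with tolerance $\delta$. Their PDBO algorithm then alternates ascent in the multiplier with descent in $(x,y)$.

They prove that PDBO converges when $f$ is strongly convex and the constraint is convex in $(x,y)$. For the general case they add an outer proximal loop. They also observe that PDBO performs well on nonconvex problems without this loop. General theory does not explain the observation, because descent-ascent on a nonconvex Lagrangian can oscillate forever. The relaxation of (1), however, has a special form: it has one constraint, whose level lies just above the minimum of the constraint function.

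*This paper asks whether the smallness of the tolerance is itself enough to make PDBO converge.*

### 1.1 Our Contributions

**Global convergence.** We assume that the data are subanalytic and that the unrelaxed problem has no KKT point. For all small $\delta$, the iterates of PDBO then have finite length and converge to a KKT point of the relaxation (Theorem 1). The stepsizes and the number of inner steps are constant, and any ratio of dual to primal stepsize can be fixed in advance. We assume no error bound or second-order condition. If the unrelaxed problem does have KKT points, a run can fail to converge only by returning close to them infinitely often (Theorem 2).

**Strong duality.** Under the assumptions of Theorem 1, the nonconvex Lagrangian has a global saddle point. Moreover, a KKT point is a local solution exactly when it locally minimizes the Lagrangian (Theorem 3).

**Necessity of the conditions.** The absence of unrelaxed KKT points is generic in a natural setting (Proposition 1). Three examples show that neither this condition, nor the smallness of $\delta$, nor subanalyticity can be dropped (Proposition 2).

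### 1.2 Related Works

**Value-function methods.** Ye and Zhu [2] studied the failure of constraint qualifications for the value-function constraint. Guarantees for nonconvex relaxations have been obtained by modifying the iteration. Proximal-PDBO [1] solves a sequence of strongly convex subproblems. Gao et al. [3] use a proximal difference-of-convex scheme under joint weak convexity of $g$. Lu [4] smooths the Lagrangian and obtains complexity $O(\epsilon^{-2})$ under a Polyak–Łojasiewicz condition and further regularity. Alcantara et al. [5] obtain $\tilde O(\epsilon^{-3})$ for weakly convex inner problems with a smoothed exact penalty. We analyze the unmodified iteration.

**Lagrangian descent-ascent.** The Arrow–Hurwicz method converges locally when the Hessian of the Lagrangian is positive definite [6, Prop. 5.4.2]. Extrapolation in the dual step acts as a quadratic augmentation, and can stabilize other regular strict local solutions if its weight is large [7]. In our setting this weight is $O(\delta)$ and may be zero. To our knowledge, global convergence caused by a small constraint level has not been established before. Our potential function is modeled on the "Lagrangian minus twice the dual function" potential used, for example, by Zhang and Luo [8]. We replace the dual function by the solution of a differential equation.

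**Tame geometry and hidden convexity.** The closest work in spirit is that of Bolte, Hochart and Pauwels [9], who show that small relaxations of definable constraints restore constraint qualification. Polyak [10] proved hidden convexity for smooth problems on a small ball. Our Theorem 3 concerns a thin neighborhood of the graph of $\mathcal S_x$, which can be large, curved and singular. Lemma 1 is related to Łojasiewicz-type inequalities for families $f+tg$ in singularity theory [11]. The final summation in our proof is the standard finite-length argument [12].

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^d$ be compact convex sets with nonempty interior. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Our first assumption is the standing assumption of [1].

**Assumption 1.** The gradients of $f$ and $g$ are Lipschitz on $\mathcal Z$ with constants $\rho_f$ and $\rho_g>0$, and
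$$g(z')\ge g(z)+\langle\nabla g(z),z'-z\rangle-\tfrac{\rho_g}{2}\|x'-x\|^2\quad\text{for all }z,z'\in\mathcal Z.$$
In particular, $g$ is convex in $y$.

We call a set or function *tame* if it is globally subanalytic [13]. Semialgebraic sets and functions are tame. So is the restriction to a compact tame set of a function that is analytic near that set.

**Assumption 2.** The sets $\mathcal X,\mathcal Y$ and the functions $f,g$ are tame.

For $\alpha,\delta\in[0,1]$, define
$$g_\alpha^*(x)=\min_{y\in\mathcal Y}\{g(x,y)+\tfrac\alpha2\|y\|^2\},\qquad h_\alpha(z)=g(z)-g^*_\alpha(x),\qquad h=h_0\ge0.$$
The relaxation of [1] is

$$\min_{z\in\mathcal Z}f(z)\quad\text{s.t.}\quad \tilde h(z):=h_\alpha(z)-\delta\le0. \tag{2}$$

For $\alpha=\delta=0$ this is problem (1). The function $h_\alpha$ is differentiable even at $\alpha=0$ (Lemma 2). With $\mathcal N_{\mathcal Z}$ denoting the normal cone, set
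$$\mathcal L(z,\lambda)=f(z)+\lambda\tilde h(z),\qquad s(z,\lambda)=\operatorname{dist}\big(0,\nabla_z\mathcal L(z,\lambda)+\mathcal N_{\mathcal Z}(z)\big),$$
$$\mathcal R(z,\lambda)=s(z,\lambda)+[\tilde h(z)]_++\lambda|\tilde h(z)|.$$
A *KKT pair* is a zero of $\mathcal R$ in $\mathcal Z\times[0,\infty)$. Let $\mathcal K_0$ be the set of KKT pairs for $\alpha=\delta=0$.

**Assumption 3.** $\mathcal K_0=\emptyset$.

If $\nabla_yg$ vanishes at the inner minima, then so does $\nabla h$. In that case Assumption 3 says that no stationary point of $f$ on $\mathcal Z$ happens to solve the inner problem.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\mathcal Y$ is a Euclidean ball with $d\ge2$, and every $\mathcal S_x$ has empty interior. Then Assumption 3 holds for the objective $f(z)+\langle c,z\rangle$ for almost every $c\in\mathbb R^{p+d}$.*

For analytic $g$, the condition on $\mathcal S_x$ only says that $g(x,\cdot)$ is never constant.

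Let $R=\max_{\mathcal Y}\|y\|$. Throughout, $M\ge1$ is a common upper bound for $\operatorname{diam}\mathcal Z$, $\max|f|$, $\max\|\nabla f\|$, $2\max\|\nabla g\|+R$ and $2\max|g|+R^2+1$.

## 3 PDBO on Nonconvex Problems

### 3.1 PDBO Algorithm

We use the iteration of [1] with constant parameters. That paper allows any initialization of the inner loop, and we use its previous output.

> **Algorithm 1 (PDBO).** Choose $z_0\in\mathcal Z$, $\lambda_0\in[0,B]$ and $\hat y_{-1}\in\mathcal Y$. For $t=0,1,\dots$:
>
> 1. Starting from $\hat y_{t-1}$, take $N$ projected gradient steps of size $2/(\rho_g+2\alpha)$ on $g(x_t,\cdot)+\frac\alpha2\|\cdot\|^2$. Call the result $\hat y_t$.
> 2. Set $\hat h_t=g(z_t)-g(x_t,\hat y_t)-\frac\alpha2\|\hat y_t\|^2-\delta$, with $\hat h_{-1}=\hat h_0$. Set $\hat\nabla_t=\nabla g(z_t)-(\nabla_xg(x_t,\hat y_t),0)$.
> 3. Set $D_t=(1+\theta)\hat h_t-\theta\hat h_{t-1}$ and $\lambda_{t+1}=\Pi_{[0,B]}(\lambda_t+D_t/\tau)$.
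> 4. Set $z_{t+1}=\Pi_{\mathcal Z}\big(z_t-(\nabla f(z_t)+\lambda_{t+1}\hat\nabla_t)/\eta\big)$.

Given $r,q\ge1$, we require

$$\begin{gathered}B\ge M^2/\delta,\qquad 0<\alpha\le B^{-q},\qquad \eta\ge\rho_f+2B\rho_g,\qquad \tau\ge\eta/r,\\ \theta\in[0,1],\qquad N\ge(2+\rho_g/\alpha)\log\big(\eta(1+\rho_g/\alpha)\big).\end{gathered} \tag{3}$$

The primal stepsize is thus at most the inverse smoothness constant of $\mathcal L$. The dual stepsize may be up to $r$ times larger.

### 3.2 Convergence Rate of PDBO

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $r\ge1$. There exist $\delta_0>0$ and $q,K,C\ge1$, depending only on the problem and on $r$, with the following property. For $0<\delta\le\delta_0$, any parameters satisfying (3), and any initialization:*

*(a) The sequence $(z_t,\lambda_t)$ has finite length and converges to a KKT pair of (2). Its distance to the limit is $O(t^{-\sigma})$ for some $\sigma>0$, and $\sum_t\mathcal R(z_t,\lambda_t)<\infty$.*

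*(b) $\sum_{t\ge1}\mathcal R(z_t,\lambda_t)^2\le C\tau B^{4K+3}$.*

**Corollary 1.** *In Theorem 1, take $B=M^2/\delta$, $\alpha=B^{-q}$, $\eta=\tau=\rho_f+2B\rho_g$, and the smallest admissible $N$. For $\epsilon\in(0,1]$, PDBO reaches $\mathcal R^2\le\epsilon$ within $\operatorname{poly}(1/\delta)/\epsilon$ gradient evaluations, uniformly over initializations. For fixed $\delta$, each run reaches $\mathcal R\le\epsilon$ within $o(1/\epsilon)$ evaluations as $\epsilon\to0$.*

The first claim follows from (b). The second holds because summability gives $\min_{t\le T}\mathcal R(z_t,\lambda_t)=o(1/T)$. For comparison, [1] reports $\tilde O(\epsilon^{-3/2})$ evaluations for a randomly chosen iterate of Proximal-PDBO. Our constants, including the degree of the polynomial, depend on the instance. They are not worst-case bounds over all problems satisfying Assumption 1.

Without Assumption 3, we obtain the following alternative.

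**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $r\ge1$ and an open neighborhood $\mathcal U$ of $\mathcal K_0$. There exist $\delta_0>0$ and $q\ge1$ such that, for $0<\delta\le\delta_0$ and under (3), every run either satisfies Theorem 1(a) or visits $\mathcal U$ infinitely often.*

Both theorems rest on the next inequality.

**Lemma 1 (Two-point inequality).** *Under Assumptions 1 and 2, there exist $K,\Lambda_0,q\ge1$ such that, for all $\lambda\ge\Lambda_0$, $0\le\alpha\le\lambda^{-q}$, $\delta\in[0,1]$ and $z,z'\in\mathcal Z$,*
$$|\tilde h(z)-\tilde h(z')|\le\frac K\lambda\Big(s(z,\lambda)+s(z',\lambda)+|\mathcal L(z,\lambda)-\mathcal L(z',\lambda)|\Big). \tag{4}$$

To see how (4) is used, consider the unprojected flow $\dot z=-\nabla_z\mathcal L$, $\dot\lambda=r\tilde h$. The value $u=\mathcal L(z,\lambda)$ satisfies $\dot u=-s^2+r\tilde h^2$, which has no definite sign. By (4), there is a function $w$ of two scalar variables with $|\tilde h-w(u,\lambda)|\le Ks/\lambda$. Hence
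$$\dot u-2w\dot\lambda\le-s^2-r\tilde h^2+2r(K/\lambda)\,s|\tilde h|,$$
and the right side is negative definite for large $\lambda$. A first integral of $du/d\lambda=2w(u,\lambda)$ is therefore a Lyapunov function for large multipliers. Assumption 3 and the smallness of $\delta$ force the multiplier to become and stay large. Appendix B proves this for the discrete, projected and inexact iteration.

## 4 Duality of the Relaxed Problem

On a nonconvex problem, a solution need not minimize the Lagrangian, even locally. This defect also disappears at small tolerance.

**Theorem 3.** *Under Assumptions 1–3, there exist $\delta_1>0$ and $q_1\ge1$ such that the following hold for $0<\delta\le\delta_1$ and $0<\alpha\le\delta^{q_1}$.*

*(a) The optimal value of (2) equals $\max_{\lambda\ge0}\min_{z\in\mathcal Z}\mathcal L(z,\lambda)$, and the maximum is attained.*

*(b) For every KKT pair $(z,\lambda)$, the point $z$ is a local solution of (2) if and only if it is a local minimizer of $\mathcal L(\cdot,\lambda)$ on $\mathcal Z$.*

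## 5 Counterexamples

Take $\mathcal X=[-1,1]$ and $\mathcal Y=[-1,1]^2$. The functions below depend only on the first inner coordinate, which we denote by $y$. They satisfy $g(0)=g'(0)=0$ and Assumption 1 with $\rho_g=1$, and $\mathcal S_x=\{0\}\times[-1,1]$. We start the inner loop at the origin, so that it is exact. We allow any parameters satisfying (3) with $\tau\ge1$.

**Proposition 2.** *In each case below, the sequence $(y_t,\lambda_t)$ fails to converge for all but at most three values of $y_0$.*

*(a) (Assumption 3 fails.) $f=-y^2/2-y^4/4$, $g=y^2/2$, and any $\delta\in(0,1/2)$.*

*(b) (Assumptions 1–3 hold, but $\delta$ is too large.) $f=-y-y^2/4$, $g''(y)=(y-a)^2/4$ with $a\in(0,1/2]$, and $\delta=g(a)=a^4/16$.*

*(c) (The data are $C^\infty$, and only Assumption 2 fails.) $f=-y-y^2/4$, $g''(y)=e^{-1/y^2}\sin^2(1/y)$, and $\delta=g(1/(k\pi))$ for any integer $k\ge1$.*

Letting $a\to0$ in (b) shows that $\delta_0$ must depend on the instance, even among quartics with bounded coefficients. The oscillating profile in (c) is classical; see [9, Remark 3.2].

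## 6 Conclusion

For tame bilevel problems with no unrelaxed KKT point, a small tolerance gives strong duality and global convergence of plain primal-dual iterations. The limit is a KKT pair of the relaxation, and we do not claim that it is a minimizer. Our thresholds and exponents are not explicit. It remains open to bound them for structured models, and to decide how far the condition $\alpha\le B^{-q}$ can be weakened.

---

# Supplementary Materials

## A Proof of Lemma 1

### A.1 Supporting Facts

Facts (T1)–(T4) are standard [13]. Fact (T5) is [14, Theorem 3.1].

- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. A tame family of nonempty sets has a tame selection. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A tame set splits into finitely many cells on which given tame functions are $C^1$ and of constant sign. In particular, tame functions of one variable are piecewise $C^1$ and monotone, and the number of pieces is bounded over a tame family.
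- **(T3)** Tame maps do not increase dimension. A tame set fibered over a base of dimension $i$, with fibers of dimension at most $j$, has dimension at most $i+j$.
- **(T4)** As $\lambda\to\infty$, a tame function of $\lambda$ is eventually zero or asymptotic to $c\lambda^j$, with $c\ne0$ and $j\in\mathbb Q$. The analogous statement holds on either side of a finite point.
- **(T5)** Let $F$ be tame with closed domain, and continuous on that domain. Near any critical point $a$, we have $|F-F(a)|\le C\operatorname{dist}(0,\partial F)^{1+\kappa}$ for some $C$ and $\kappa\in(0,1)$. Here $\partial F$ is the limiting subdifferential.

**Lemma 2.** *Under Assumption 1, the following hold for $\alpha\in[0,1]$.*

*(a) $\nabla g_\alpha^*(x)=\nabla_xg(x,y)$ for any $y$ attaining $g^*_\alpha(x)$. The gradient $\nabla h_\alpha(z)$ is $2\rho_g$-Lipschitz in $z$ and continuous in $(z,\alpha)$.*

*(b) $h-\alpha M\le h_\alpha\le h$.*

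*(c) $\lambda h_\alpha(z)\le M\big(M+s(z,\lambda)\big)$ for all $\lambda\ge0$.*

*Proof.* (a) Let $y$ attain $g_\alpha^*(x)$, and put $\xi=\nabla_xg(x,y)$. Then
$$|g_\alpha^*(x')-g^*_\alpha(x)-\langle\xi,x'-x\rangle|\le\tfrac{\rho_g}2\|x'-x\|^2 .$$
The upper estimate follows by using the same $y$ at $x'$. The lower estimate follows from Assumption 1, convexity of $\|\cdot\|^2$, and the optimality condition $\langle\nabla_yg(x,y)+\alpha y,y'-y\rangle\ge0$.

Since $\mathcal X$ is convex with nonempty interior, this bound determines $\xi$ uniquely. The minimizer map has compact graph in $(x,\alpha,y)$, so $\xi$ is continuous in $(x,\alpha)$. Both functions $\frac{\rho_g}2\|x\|^2\pm g_\alpha^*(x)$ are convex. By mollification, $\nabla g^*_\alpha$ is $\rho_g$-Lipschitz in the interior of $\mathcal X$, and by continuity on all of $\mathcal X$.

(b) This follows from $0\le\frac\alpha2\|y\|^2\le\alpha M$.

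(c) Take $\bar z=(x,\bar y)$ with $\bar y\in\mathcal S_x$, and let $n\in\mathcal N_{\mathcal Z}(z)$ attain $s(z,\lambda)$. Convexity in $y$ gives $h(z)\le\langle\nabla h_\alpha(z),z-\bar z\rangle$. Also $\langle n,z-\bar z\rangle\ge0$. Hence
$$\lambda h_\alpha(z)\le\langle\nabla_z\mathcal L+n-\nabla f,\;z-\bar z\rangle\le M(s+M).\qquad\square$$

We will also use the following immediate facts. Both $|\tilde h|$ and $\|\nabla\tilde h\|$ are at most $M$, so $s$ and $\mathcal L$ are $M$-Lipschitz in $\lambda$. The function $s$ is lower semicontinuous, because $\mathcal N_{\mathcal Z}$ has closed graph. Under Assumption 2, these functions are jointly tame in all their arguments and parameters.

### A.2 Proof of Lemma 1

Inequality (4) does not involve $\delta$. For $\lambda\ge1$ and $\alpha\in[0,1]$, consider the infimum of the nonnegative constants that can replace $K/\lambda$ in (4) for all $z,z'$, with $\inf\emptyset=\infty$. Let $k(\lambda,\alpha)$ be the minimum of this number and $1$. The function $k$ is tame.

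Fix a rational $\gamma\in(0,1)$. Let $\mu$ be the measure $\lambda^{-\gamma}d\lambda$, and let $W_\alpha=\{\lambda\ge1:k(\lambda,\alpha)>\lambda^{-\gamma}\}$.

**Step 1: $\sup_\alpha\mu(W_\alpha)<\infty$.** For $\lambda\in W_\alpha$, select $z(\lambda,\alpha)$ and $z'(\lambda,\alpha)$ tamely so that

$$|\tilde h(z)-\tilde h(z')|>\lambda^{-\gamma}\big(s(z,\lambda)+s(z',\lambda)+|\Delta|\big),\qquad \Delta:=\mathcal L(z,\lambda)-\mathcal L(z',\lambda). \tag{5}$$

Dots denote derivatives in $\lambda$ at fixed $\alpha$. By (T2), each $W_\alpha$ splits into a uniformly bounded number of points and open intervals with the following properties. On each interval, $z$ and $z'$ are $C^1$ with monotone coordinates, and both $\Delta$ and $\|\dot z\|+\|\dot z'\|-\lambda^{-\gamma}$ have constant sign, possibly zero. It suffices to bound the measure of one such interval $J$ uniformly.

Suppose first that $\|\dot z\|+\|\dot z'\|\ge\lambda^{-\gamma}$ on $J$. Then $\mu(J)$ is at most the total length of the two curves. By monotonicity of the coordinates, this length is at most $2(p+d)M$.

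Suppose instead that $\|\dot z\|+\|\dot z'\|<\lambda^{-\gamma}$ on $J$. For $n\in\mathcal N_{\mathcal Z}(z(\lambda))$, the function $\langle n,z(\cdot)\rangle$ is maximal at $\lambda$, so $\langle n,\dot z\rangle=0$. Therefore $|\langle\nabla_z\mathcal L(z,\lambda),\dot z\rangle|\le s(z,\lambda)\|\dot z\|$, and likewise for $z'$. Since
$$\dot\Delta=\tilde h(z)-\tilde h(z')+\langle\nabla_z\mathcal L(z,\lambda),\dot z\rangle-\langle\nabla_z\mathcal L(z',\lambda),\dot z'\rangle,$$
inequality (5) gives $|\dot\Delta|>\lambda^{-\gamma}|\Delta|$. Thus $\Delta$ is not identically zero on $J$, hence is nowhere zero, and $\dot\Delta/\Delta$ has constant sign. Integrating over $[\ell,\ell']\subset J$ yields

$$\max\Big\{\frac{\Delta(\ell,\alpha)}{\Delta(\ell',\alpha)},\ \frac{\Delta(\ell',\alpha)}{\Delta(\ell,\alpha)}\Big\}\ge e^{\mu([\ell,\ell'])}. \tag{6}$$

The triples $(\alpha,\ell,\ell')$ for which $[\ell,\ell']$ lies in an interval of this second kind form a tame set. The function $\mu([\ell,\ell'])$ is semialgebraic. If it were unbounded on this set, we could select tamely, for each $m\ge1$, a triple with $\mu([\ell,\ell'])\ge m$. The left side of (6) would then be a tame function of $m$ that is at least $e^m$. This contradicts (T4).

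**Step 2: the limit $\alpha\to0$.** Put $\bar k(\lambda)=\max\{k(\lambda,0),\lim_{\alpha\downarrow0}k(\lambda,\alpha)\}$. The limit exists by (T2). By Step 1 and Fatou's lemma, the tame set $\{\bar k>\lambda^{-\gamma}\}$ has finite $\mu$-measure. Half-lines have infinite measure, so this set is bounded.

This holds for every rational $\gamma\in(0,1)$. By (T4), there is $K\ge1$ with $\bar k(\lambda)<K/\lambda$ for all large $\lambda$. For such $\lambda$, the tame function
$$\sup\{a\in[0,1]:k(\lambda,\alpha)<K/\lambda\text{ for all }\alpha\in[0,a]\}$$
is positive. By (T4), it eventually exceeds $\lambda^{-q}$ for some $q\ge1$. Taking $\Lambda_0>K$ large enough proves the lemma. $\square$

## B Proof of Theorems 1 and 2

We treat both theorems together, taking $\mathcal U=\emptyset$ for Theorem 1. Let $K,\Lambda_0,q$ be as in Lemma 1, and set
$$\Lambda=\max\{\Lambda_0,\,1280rMK\},\qquad\beta=K/\Lambda .$$
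Choose $\delta_0\le1$ so small that (3) forces $B>\Lambda+5$ and $\eta\ge256rM$. We will decrease $\delta_0$ again in Lemma 4. Then $\tau\ge256M$, and (4) holds for all $\lambda\in[\Lambda,B]$. Since $\alpha\le\delta/M^2$, Lemma 2(b) gives $\tilde h\ge-2\delta$.

Let $y_\alpha(x)$ be the minimizer defining $g_\alpha^*(x)$. Define
$$e_t=\|\hat y_t-y_\alpha(x_t)\|,\qquad a_t=\eta\big(\|z_t-z_{t-1}\|+e_{t-1}\big),\qquad b_t=\tau|\lambda_{t+1}-\lambda_t|,$$
$$\tilde h_t=\tilde h(z_t),\qquad v_t=\mathcal L(z_t,\lambda_t)+\frac{a_t^2}{8\eta}.$$

### B.1 Supporting Lemmas

**Lemma 3 (One step).** *For $t\ge1$,*

$$a_t\le M(2+\lambda_t),\qquad a_t/\eta\le2M,\qquad b_t\le|D_t|\le3M\le\tau, \tag{7}$$

$$s(z_t,\lambda_t)\le2a_t,\qquad|D_t-\tilde h_t|\le2Ma_t/\eta, \tag{8}$$

$$v_{t+1}\le\mathcal L(z_t,\lambda_{t+1})+\frac{a_t^2}{16\eta}. \tag{9}$$

*Proof.* The inner objective is $\alpha$-strongly convex and $(\rho_g+\alpha)$-smooth. Each inner step therefore multiplies the distance to $y_\alpha(x_t)$ by at most $1-\alpha/(\rho_g+2\alpha)$. Adding the optimality conditions at two values of $x$ shows that $y_\alpha$ is $(\rho_g/\alpha)$-Lipschitz. The choice of $N$ now gives
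$$e_t\le M/\eta\quad(t\ge0),\qquad e_t\le a_t/\eta^2\quad(t\ge1).$$
Moreover, $|\hat h_t-\tilde h_t|\le Me_t$, and $|\hat h_t|,\|\hat\nabla_t\|\le M$. The gradient used in step 4 has error at most $B\rho_ge_t\le\eta e_t/2$, and $\nabla_z\mathcal L$ is $\eta$-Lipschitz in $z$.

The bounds (7) follow from these estimates, nonexpansiveness of projections, and $\operatorname{diam}\mathcal Z\le M$. The optimality condition for the projection defining $z_t$ gives
$$s(z_t,\lambda_t)\le2\eta\|z_t-z_{t-1}\|+\eta e_{t-1}/2\le2a_t.$$
Next,
$$|D_t-\tilde h_t|\le M\|z_t-z_{t-1}\|+Me_{t-1}+2Me_t\le2Ma_t/\eta .$$
Finally, let $\ell=\|z_{t+1}-z_t\|$. The projection inequality and smoothness give
$$\mathcal L(z_{t+1},\lambda_{t+1})-\mathcal L(z_t,\lambda_{t+1})\le-\tfrac\eta2\ell^2+\tfrac\eta2e_t\ell\le-\tfrac\eta4\ell^2+\tfrac\eta4e_t^2 .$$
Add $a_{t+1}^2/(8\eta)\le\frac\eta4(\ell^2+e_t^2)$ and use $\frac\eta2e_t^2\le a_t^2/(16\eta)$ to obtain (9). $\square$

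**Lemma 4 (The multiplier becomes and stays large).** *Let $\delta_0$ be small enough, and suppose $(z_t,\lambda_t)\notin\mathcal U$ for all $t\ge t_0\ge1$. Then there is $t_1\le t_0+C\tau$ such that $\lambda_t\ge\Lambda$ for all $t\ge t_1$. Here $\delta_0$ and $C$ depend only on the problem, $r$ and $\mathcal U$.*

*Proof.* Let $s_0$ denote $s$ at $\alpha=0$. On the compact set $(\mathcal Z\times[0,\Lambda+4])\setminus\mathcal U$, the lower semicontinuous function $s_0+h$ is positive. It is therefore at least $2\nu$ there, for some $\nu>0$. By Lemma 2(a,b), for small $\delta_0$,

$$s+\tilde h\ge\nu\quad\text{on }(\mathcal Z\times[0,\Lambda+4])\setminus\mathcal U. \tag{10}$$

Set $A=M(\Lambda+7)$, $\gamma=1/(2MA)$ and $Q_t=\lambda_t-\gamma v_t$. Whenever $\lambda_t\le\Lambda+5$, the bounds (7) give $a_t\le A$ and $|v_t|\le2MA$, so $|Q_t-\lambda_t|\le1$.

Suppose $t\ge t_0$ and $\lambda_t\le\Lambda+4$. The upper bound $B$ is inactive in step 3, so (8) gives
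$$\tau(\lambda_{t+1}-\lambda_t)\ge D_t\ge[\tilde h_t]_+-2\delta-2MA/\eta .$$
By (9), $v_{t+1}\le v_t+(\lambda_{t+1}-\lambda_t)\tilde h_t-a_t^2/(16\eta)$. Using $1-\gamma\tilde h_t\in[\frac12,\frac32]$ and $\eta\le r\tau$, we obtain
$$\tau(Q_{t+1}-Q_t)\ge\tfrac12[\tilde h_t]_++\frac{\gamma a_t^2}{16r}-3\delta-\frac{3MA}{\eta}.$$
By (8) and (10), either $\tilde h_t\ge\nu/2$ or $a_t\ge\nu/4$. The first two terms thus sum to at least $2c:=\min\{\nu/4,\gamma\nu^2/(256r)\}$. For small $\delta_0$, we have $3\delta+3MA/\eta\le c$. Hence $Q_{t+1}\ge Q_t+c/\tau$.

It follows that $\lambda_t$ exceeds $\Lambda+4$ within $1+(\Lambda+7)\tau/c$ steps after $t_0$. If it later returns to $[0,\Lambda+4]$, then at the time of return $\lambda_t>\Lambda+3$ by (7), so $Q_t>\Lambda+2$. The quantity $Q_t$ increases until the next exit, so $\lambda_t>\Lambda+1$ in the meantime. $\square$

We now construct the potential. For $u\in\mathbb R$ and $\lambda\in[\Lambda,B]$, define the McShane-type extension
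$$w(u,\lambda)=\inf_{z\in\mathcal Z}\Big\{\tilde h(z)+\frac K\lambda\big(s(z,\lambda)+|u-\mathcal L(z,\lambda)|\big)\Big\}.$$
This function is tame, locally Lipschitz, and $(K/\lambda)$-Lipschitz in $u$. For every $z\in\mathcal Z$,

$$|w(u,\lambda)-\tilde h(z)|\le\frac K\lambda\big(s(z,\lambda)+|u-\mathcal L(z,\lambda)|\big). \tag{11}$$

The upper bound on $w$ is immediate. The lower bound follows from (4) and the triangle inequality.

The equation

$$U'(\lambda)=2w(U(\lambda),\lambda) \tag{12}$$

has a unique solution on $[\Lambda,B]$ through each point. Define $\Psi(u,\lambda)=U(\Lambda)$, where $U$ is the solution with $U(\lambda)=u$. Then $\Psi$ is constant along solutions. By Grönwall's inequality, for $u\ge u'$,

$$B^{-2K}(u-u')\le\Psi(u,\lambda)-\Psi(u',\lambda)\le B^{2K}(u-u'). \tag{13}$$

For $t\ge t_1$, set $V_t=\Psi(v_t,\lambda_t)$.

**Lemma 5 (Descent).** *For $t\ge t_1$,*
$$V_t-V_{t+1}\ge\frac{a_t^2+b_t^2}{32r\tau B^{2K}}.$$

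*Proof.* Let $U$ solve (12) with $U(\lambda_t)=v_t$. On the segment between $\lambda_t$ and $\lambda_{t+1}$, whose length is $b_t/\tau\le1$, put
$$E(\lambda)=U(\lambda)-\mathcal L(z_t,\lambda),\qquad X=\max_\lambda\big(s(z_t,\lambda)+|E(\lambda)|\big).$$
We have $E(\lambda_t)=a_t^2/(8\eta)\le Ma_t/4$ and $E'=2w-\tilde h_t$. Thus (11) gives $|E'-\tilde h_t|\le2\beta X$. Consequently
$$X\le2a_t+\frac{Mb_t}\tau+\frac{Ma_t}4+(M+2\beta X)\frac{b_t}\tau .$$
Since $\beta\le1/4$, this implies $X\le5M(a_t+b_t)$. Integrating $E'$, we get
$$E(\lambda_{t+1})\ge\frac{a_t^2}{8\eta}+(\lambda_{t+1}-\lambda_t)\tilde h_t-\frac{10\beta M}{\tau}\,b_t(a_t+b_t).$$

The dual projection satisfies $(\lambda_{t+1}-\lambda_t)D_t\ge b_t^2/\tau$. Combining this with (8), (9) and $\eta\le r\tau$ gives
$$\tau\big(U(\lambda_{t+1})-v_{t+1}\big)\ge\frac{a_t^2}{16r}+b_t^2-\Big(10\beta M+\frac{2M}\eta\Big)b_t(a_t+b_t)\overset{(i)}{\ge}\frac{a_t^2+b_t^2}{32r},$$
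where $(i)$ uses $10\beta M+2M/\eta\le1/(64r)$ and $b_t(a_t+b_t)\le2(a_t^2+b_t^2)$. Since $V_t=\Psi(U(\lambda_{t+1}),\lambda_{t+1})$, the claim follows from (13). $\square$

**Lemma 6 (Residual).** *For $t\ge t_1$, we have $|\tilde h_t|\le2(a_t+b_t)$ and $\mathcal R(z_t,\lambda_t)\le6B(a_t+b_t)$.*

*Proof.* If $\lambda_{t+1}<B$, then $|D_t|=b_t$, and (8) gives the first bound. If $\lambda_{t+1}=B$, then $D_t\ge0$, so $\tilde h_t\ge-a_t$. In that case Lemma 2(c) and $B\delta\ge M^2$ also give
$$\tilde h_t\le\frac MB\,s(z_t,B)\le2a_t+\frac{Mb_t}\tau\le2a_t+b_t.$$
The second bound follows from the first and (8). $\square$

### B.2 Proof of the Theorems

Consider a run that visits $\mathcal U$ only finitely often, so that Lemmas 4–6 apply. When $\mathcal U=\emptyset$, every run qualifies with $t_0=1$.

**Step 1: square summability.** By (11), $|w(u,\lambda)|\le5KM+K|u|/\lambda$. By (7), $|v_t|\le3M^2B$. Grönwall's inequality gives $|V_t|\le(3M^2+10KM)B^{2K+1}$. Summing Lemma 5, we obtain

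$$\sum_{t\ge t_1}(a_t^2+b_t^2)\le C\tau B^{4K+1}. \tag{14}$$

When $\mathcal U=\emptyset$, there are $O(\tau)$ indices before $t_1$, and each has $\mathcal R\le4MB$. Together with Lemma 6, this proves Theorem 1(b).

In the remaining steps, constants may depend on the parameters and on the run. Write $m_t=a_t+b_t$. By (14), $m_t\to0$.

**Step 2: the value of the Lagrangian.** The set $\Omega$ of limit points of $(z_t,\lambda_t)$ is compact. It is connected because the steps tend to zero. By (8), Lemma 6 and lower semicontinuity, $s=\tilde h=0$ on $\Omega$. Hence $\Omega$ consists of KKT pairs.

Let $F$ equal $\mathcal L$ on $\mathcal Z\times\mathbb R$ and $+\infty$ elsewhere. Then $\operatorname{dist}(0,\partial F)=(s^2+\tilde h^2)^{1/2}$, so every point of $\Omega$ is critical for $F$. By (T5), $\mathcal L$ is locally constant on $\Omega$, and so it equals a constant $u^*$ there. Covering $\Omega$ by finitely many neighborhoods from (T5), we find $\kappa\in(0,1)$ such that, for large $t$,

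$$|\mathcal L(z_t,\lambda_t)-u^*|+|v_t-u^*|\le Cm_t^{1+\kappa}. \tag{15}$$

**Step 3: a Łojasiewicz inequality for the potential.** The function $\Psi$ need not be tame, so we argue directly. Let $\omega(\lambda)=w(u^*,\lambda)$, which is continuous and tame. By (8), (11), (15) and Lemma 6, $|\omega(\lambda_t)|\le Cm_t$. The limit points of $\lambda_t$ therefore lie in one component $I$ of $\omega^{-1}(0)$. This component is a point or a closed interval. The constant $u^*$ solves (12) on $I$, so $\Psi(u^*,\cdot)$ has a constant value $V^*$ on $I$.

Let $\bar\lambda_t$ be the point of $I$ nearest to $\lambda_t$. By (T2) and (T4), just outside $I$ the function $|\omega|$ increases with the distance to $I$ and is bounded below by a power of that distance. After decreasing $\kappa$, we thus have, for large $t$,
$$|\lambda_t-\bar\lambda_t|\le Cm_t^\kappa,\qquad|\omega|\le Cm_t\ \text{ between }\bar\lambda_t\text{ and }\lambda_t .$$
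Let $U$ solve (12) with $U(\bar\lambda_t)=u^*$. Since $|U'|\le2|\omega|+2\beta|U-u^*|$, Grönwall's inequality gives $|U(\lambda_t)-u^*|\le Cm_t^{1+\kappa}$. Also $\Psi(U(\lambda_t),\lambda_t)=V^*$. By (13) and (15),

$$|V_t-V^*|\le Cm_t^{1+\kappa}. \tag{16}$$

**Step 4: finite length.** By Lemma 5 and (16), $G_t=V_t-V^*$ decreases to zero, and $G_t-G_{t+1}\ge cm_t^2$. If some $G_t$ vanishes, the run is constant from then on. Otherwise, let $\vartheta=\kappa/(1+\kappa)$. Concavity and (16) give, for large $t$,
$$G_t^\vartheta-G_{t+1}^\vartheta\ge\vartheta\,G_t^{-1/(1+\kappa)}(G_t-G_{t+1})\ge c\,m_t .$$
Hence $\sum_{j\ge t}m_j\le CG_t^\vartheta$. The run has finite length and converges to a point of $\Omega$. Its residuals are summable by Lemma 6.

Finally, (16) gives $G_t-G_{t+1}\ge cG_t^{2/(1+\kappa)}$, which implies $G_t=O(t^{-(1+\kappa)/(1-\kappa)})$. The distance to the limit is therefore $O(t^{-\kappa/(1-\kappa)})$. This proves Theorem 1(a) and Theorem 2. $\square$

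## C Proof of Theorem 3

**(a)** Use Appendix B with $r=1$, $\mathcal U=\emptyset$ and $B=M^2/\delta$. For small $\delta$, the condition $\alpha\le\delta^{2q}$ implies $\alpha\le B^{-q}$.

For $\lambda\in[\Lambda,B]$, inequality (4) shows that all global minimizers of $\mathcal L(\cdot,\lambda)$ have the same value of $\tilde h$. Call this value $\chi(\lambda)$. The minimizer map has compact graph, so $\chi$ is continuous. We have $\chi(\Lambda)>0$ by (10), and $\chi(B)\le0$ by Lemma 2(c). Hence there are $\lambda^*$ and a global minimizer $z^*$ of $\mathcal L(\cdot,\lambda^*)$ with $\tilde h(z^*)=0$. The point $z^*$ is feasible and $f(z^*)=\min_z\mathcal L(z,\lambda^*)$. Weak duality completes the proof.

**(b)** The "if" direction follows from complementarity. For the converse, let $W$ be the tame set of $(\delta,\alpha)\in(0,1)^2$ for which it fails. On $W$, select tamely a KKT pair $(z,\lambda)$ and a radius $\varrho>0$ such that $z$ minimizes $f$ among feasible points within distance $\varrho$, but does not locally minimize $\mathcal L(\cdot,\lambda)$.

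By (T2), there is a cell $\Gamma=\{0<\delta<\bar\delta,\ 0<\alpha<a(\delta)\}$, with $a$ tame, continuous and positive, that is either disjoint from $W$ or contained in $W$. In the first case, (T4) applied to $a$ proves the claim. In the second case we may assume that $z,\lambda,\varrho$ are $C^1$ on $\Gamma$ and that $\partial_\delta\lambda$ has constant sign. We derive a contradiction.

The argument for (10) applies to any bounded range of multipliers. Since $s+\tilde h\le0$ at a KKT pair, it shows that $\lambda(\delta,\alpha)\to\infty$ as $(\delta,\alpha)\to0$. After shrinking $\Gamma$, we therefore have $\lambda>0$ and $h_\alpha(z)=\delta$. Lemma 2(c) then gives $\lambda\le M^2/\delta$.

Fix $\delta_2<\bar\delta$. For sufficiently small $\delta_3$, and then sufficiently small $\alpha$, the segment $[\delta_3,\delta_2]\times\{\alpha\}$ lies in $\Gamma$ and
$$\lambda(\delta_3,\alpha)>M^2/\delta_2\ge\lambda(\delta_2,\alpha).$$
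Hence $\partial_\delta\lambda<0$ on $\Gamma$.

Now fix $(\delta,\alpha)\in\Gamma$ and vary only $\delta$. Let $\phi(\delta)=f(z(\delta))$. The derivative $\partial_\delta z$ is orthogonal to $\mathcal N_{\mathcal Z}(z)$, so stationarity gives $\phi'=-\lambda\langle\nabla h_\alpha,\partial_\delta z\rangle=-\lambda$. Thus $\phi$ is convex near $\delta$.

Take $z'\in\mathcal Z$ near $z(\delta)$, and set $\delta'=h_\alpha(z')$. By continuity, $\|z'-z(\delta')\|<\varrho(\delta')$. Therefore
$$f(z')\ge\phi(\delta')\ge\phi(\delta)-\lambda(\delta)(\delta'-\delta).$$
This says that $z(\delta)$ locally minimizes $\mathcal L(\cdot,\lambda(\delta))$, a contradiction. $\square$

## D Proof of Proposition 1

Suppose $(z,\lambda)$ is an unrelaxed KKT pair for $f+\langle c,\cdot\rangle$. Then $y\in\mathcal S_x$, so $-\nabla_yg(z)\in\mathcal N_{\mathcal Y}(y)$. By Lemma 2(a), $\nabla h(z)=(0,\nabla_yg(z))$. Hence
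$$c=-\nabla f(z)-(n_1,n_2),\qquad n_1\in\mathcal N_{\mathcal X}(x),\quad n_2\in\operatorname{span}\mathcal N_{\mathcal Y}(y).$$

The pairs $(x,n_1)$ form a set of dimension $p$, because $(x,n_1)\mapsto x+n_1$ is a tame bijection onto $\mathbb R^p$. For fixed $x$, the convex set $\mathcal S_x$ lies in a hyperplane. The pairs $(y,n_2)$ with $y$ interior to $\mathcal Y$ have $n_2=0$, so they form a set of dimension at most $d-1$. Those with $y$ on the boundary sphere form a set of dimension at most $(d-2)+1$. By (T3), the exceptional vectors $c$ lie in a tame set of dimension at most $p+d-1$, which has measure zero. $\square$

## E Proof of Proposition 2

Here $g_\alpha^*=0$, $\tilde h=g-\delta$ and $|g'|\le1$. The limit of a convergent run is a fixed point of the iteration. It is a KKT pair, because Lemma 2(c) excludes fixed points with $\lambda=B$ and $\tilde h>0$.

**Lemma 7.** *Let $(y^*,\lambda^*)$ be a KKT pair with $|y^*|<1$, $0<\lambda^*<B$ and $b:=g'(y^*)\ne0$. Suppose that $A:=-(f''+\lambda^*g'')(y^*)>b^2$. Then a run can converge to this pair only if $y_0=y^*$.*

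*Proof.* Set $\mu_t=\lambda_t-\theta\tilde h(y_{t-1})/\tau$. Near the limit, the projections are inactive and
$$y_{t+1}=y_t-\tfrac1\eta\Big(f'(y_t)+\big(\mu_t+\tfrac{1+\theta}\tau\tilde h(y_t)\big)g'(y_t)\Big),\qquad\mu_{t+1}=\mu_t+\tfrac1\tau\tilde h(y_t).$$
With $k=b^2/(\eta\tau)\in(0,\frac12]$, the Jacobian at the fixed point is
$$\begin{pmatrix}1+A/\eta-(1+\theta)k&-b/\eta\\ b/\tau&1\end{pmatrix}.$$
Its determinant is $1+A/\eta-\theta k>1$. Its characteristic polynomial equals $k>0$ at $1$, and $4+2A/\eta-(1+2\theta)k>0$ at $-1$. Both eigenvalues therefore have modulus greater than one. In a suitable norm the map locally expands the distance to the fixed point, so a run converging to it is eventually constant.

Suppose now that $y_{t+1}=y_{t+2}=y^*$. Then $\lambda_{t+2}=\lambda^*$, and so $\lambda_{t+1}=\lambda^*+\theta\tilde h(y_t)/\tau$. Substituting this into the update for $y_{t+1}$ gives
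$$|y_t-y^*|\le\frac{\rho_f+\lambda^*+1}{\eta}\,|y_t-y^*|.$$
The factor is less than one by (3), so $y_t=y^*$. Backward induction gives $y_0=y^*$. $\square$

**Case (a).** The KKT pairs are $(\pm\sqrt{2\delta},1+2\delta)$ and $(0,0)$. Lemma 7 applies to the first two, with $A=4\delta$ and $b^2=2\delta$. For the third, observe that
$$y_{t+1}=\Pi_{[-1,1]}\Big(y_t\big(1+(1+y_t^2-\lambda_{t+1})/\eta\big)\Big).$$
The factor multiplying $y_t$ is always positive, and it exceeds one near $(0,0)$. Convergence to $(0,0)$ thus requires $y_0=0$.

**Cases (b) and (c).** In case (c), put $a=1/(k\pi)$. In both cases $g$ is strictly convex, $0<a\le\frac12$, $g''(a)=0$ and $\delta=g(a)$. Assumption 3 holds because $f'(0)+\lambda g'(0)=-1$ for every $\lambda$.

Since $f'<0$ on $[-1,1]$, the only KKT pair has $y^*=a$ and $\lambda^*=(1+a/2)/g'(a)$. Convexity gives $g'(a)\ge\delta/a$, so $\lambda^*<1/\delta\le B$. Finally, $A=\frac12>a^2\ge b^2$, so Lemma 7 applies. $\square$
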